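# Expressive resource states with the same computational effects can differ in cost by a factor of order 1/(ε log(1/ε)), and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a generative model that measures a fixed resource state and passes the outcome to a classical circuit. Herbert proved that generic states with the same computational effects have the same average cost when the effects are prepared exactly, and argued that any difference stays negligible when error is allowed. This paper determines how large the difference can be. The model has $N$ possible outputs, total variation error $\epsilon$ and a sufficiently large width polylogarithmic in $N$. Its cost is the gate count, averaged uniformly over the targets it can reach.

Call a state expressive if it reaches at least a $2^{-N/2}$ fraction of all targets. Up to constants, the cost of every expressive state lies between $N\log(1/\epsilon)/\log\log N$ and $N/(\epsilon\log\log N)$. For small $\epsilon$, and with no other randomness, these extremes are attained by two generic states with identical effects. If $\epsilon\ge N^{-1/4}$, adding $\log_2(1/\epsilon)$ fair bits reduces the ratio to a constant. This number of bits is optimal up to an additive $\log_2\log_2(1/\epsilon)+O(1)$.

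## I. INTRODUCTION

One way to use a quantum computer without training it is to let it supply the latent distribution of a generative model [2]. A fixed resource state is measured, and a classical circuit turns the outcome into a sample from the target. Herbert [1] asked whether the choice of state can reduce the cost of that circuit on average. His independence theorem [1, Theorem 22] gives a negative answer for generic states that achieve the same set of output distributions, or *computational effects*.

The theorem needs the state to be generic and the effects to be prepared exactly. Ref. [1] examines both conditions. Without genericity, it gives a three-qubit example with cost ratio 1.6. For approximate sampling of $n_y$ bits from $n_q=\Theta(n_y)$ qubits, it bounds the cost below by roughly $2^{n_y}$ and above by $2^{O(n_y)}$, and describes the remaining advantage as negligible. These bounds, however, allow anything from a constant ratio to an exponential one.

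This paper finds the ratio. Write $N=2^{n_y}$, and let the circuit act on $n$ bits, where $n$ is a sufficiently large polynomial in $n_y$. A target is *reachable* if it is within $\epsilon/2$ of an effect. Its cost is the number of gates needed to sample it within $\epsilon$, and we average over reachable targets with the uniform measure. There are three results.

1. For every resource state, every reachable target costs $O(N/(\epsilon\log n))$ gates (Theorem 11). The bound has no exponential dependence on $n_q$.
2. For small $\epsilon$, and with no other randomness, there are two generic states with identical effects whose average costs are $\Theta(N\log(1/\epsilon)/\log n)$ and $\Theta(N/(\epsilon\log n))$ (Theorem 13).
3. If $\epsilon\ge N^{-1/4}$ and the model also receives at least $\log_2(1/\epsilon)$ fair bits, every reachable target costs $O(N\log(1/\epsilon)/\log n)$ gates, whatever the state (Theorem 18).

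Among states that reach at least a $2^{-N/2}$ fraction of targets, the largest cost ratio is therefore $\Theta(1/(\epsilon\log(1/\epsilon)))$. It is constant at constant error and exponential at exponentially small error. Remark 15 compares our average with the relaxed cost of Ref. [1].

### A. Earlier bounds on the cost of sampling

Lower bounds for most targets come from Shannon's counting method [3]. Knill [4] applied it to sampling in total variation distance, with the same uniform measure on targets that we use. Such a count ignores the resource, so it cannot separate two resources with the same effects.

In the other direction, Lupanov's method [5] implements any function from its table. Nie and Zi [6] give a version for limited workspace, which here uses $O(n_y2^{n_q}/\log n)$ gates. The theory of source simulation [7] studies which targets an arbitrary source can reach, without charging for the map. We know of no earlier tight bound on the cost of that map for an arbitrary source.

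### B. Analogy with perfect hashing

Regard measurement outcomes as keys, their probabilities as weights, and outputs as bins. The circuit is then a hash function that must give each bin a prescribed load. For equal weights and exactly $k\ge2$ keys per bin this is minimal $k$-perfect hashing, which needs $\Theta(\log k)$ bits per bin; see Ref. [8].

Our example has $k=\Theta(1/\epsilon)$ keys per bin on average, with weights $1\pm O(1/k)$. The two weights act like a vernier scale, making fractional loads available. Only a circuit that can tell the weights apart can use this precision, and doing so takes $\Omega(k)$ bits per bin.

The matching upper bound rests on a dichotomy. Either the weights are tightly clustered, and so are cheap to record, or their differences are plentiful enough to correct the errors of a crude assignment. We borrow two-level hashing from Refs. [9, 10]. The use of differences of paired weights recalls Karmarkar and Karp [11], and Section V uses the configuration method of Fernandez de la Vega and Lueker [12].

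## II. A GENERATIVE MODEL WITH AN ARBITRARY STATE AS A RESOURCE

We use the model of Ref. [1] with no input. An $n_q$-qubit state $|\psi\rangle$ is measured, giving $z$ with probability $\mu(z)=|\langle z|\psi\rangle|^2$. The model also receives a string $r$ of $n_+\ge0$ fair bits, and workspace bits set to zero, making $n$ bits in all. A circuit of $X$ and Toffoli gates is applied, and $n_y$ designated bits form the output.

Put $D=2^{n_+}$, identify outputs with $[N]=\{1,\dots,N\}$, and write $d$ for total variation distance. Logarithms are to base 2.

Except in Examples 16 and 17, we make the following standing assumptions. With $\ell=n_q+n_++n_y+\lceil\log(1/\epsilon)\rceil$,
$$
0<\epsilon\le\tfrac18,\qquad \ell^{a_0}\le n\le \mathrm{poly}(n_y),
$$
where $a_0$ is a sufficiently large absolute constant and $n_y$ is sufficiently large. Implied constants may depend on the polynomial, but not on $\epsilon$ or the state. Thus $\log n=\Theta(\log\ell)$, and additive $\mathrm{poly}(\ell)$ terms are negligible beside $N/\log n$. We suppress such terms.

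The *volume* of a set of targets is its measure under the uniform distribution on the simplex of distributions on $[N]$.

**Definition 1.** An *effect* of $|\psi\rangle$ is the distribution of $f(z,r)$ for some function $f$ with values in $[N]$. The *reach* is the set of targets within $\epsilon/2$ of an effect. The state is *expressive* if its reach has volume at least $2^{-N/2}$. It is *generic* if the numbers $\mu(z)$ are linearly independent over $\mathbb Q$.

A generic state is distinct and $2^{n_+}$-distinct in the sense of Ref. [1], so it satisfies the hypotheses of the independence theorem. Permuting the computational basis preserves the effects, the reach and genericity.

**Definition 2.** The *cost* of a target $p$ is the least number of gates in a circuit whose output distribution is within $\epsilon$ of $p$. The *overall cost* $C(\psi)$ is its average over the reach, with respect to volume.

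The following lower bound is the standard counting argument [1, 3, 4].

**Lemma 3.** *A ball of radius $\eta$ in $d$ has volume at most $(4\eta)^{N-1}$. Every expressive state has $C(\psi)=\Omega(N\log(1/\epsilon)/\log n)$.*

*Proof.* In the first $N-1$ coordinates, the simplex has Lebesgue measure $1/(N-1)!$. The ball lies in an $\ell_1$ ball of radius $2\eta$, whose measure is $(4\eta)^{N-1}/(N-1)!$. This proves the first claim.

Circuits of at most $G$ gates compute at most $n^{3G}$ functions. Targets of cost at most $G$ therefore have volume at most $n^{3G}(4\epsilon)^{N-1}$. This is at most half the volume of the reach whenever
$$
3G\log n\le (N-1)\log\frac1{4\epsilon}-\frac N2-1 .\qquad\square
$$

## III. THE COST OF A REACHABLE TARGET IS BOUNDED INDEPENDENTLY OF THE RESOURCE

### A. Preliminaries

We build circuits from tables. The three lemmas of this subsection adapt known techniques [5, 6, 13–15].

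**Definition 4.** A *program* is a sequence of $\mathrm{poly}(\ell)$ steps. Each step is a Boolean gate or a look-up in a fixed table, with addresses and words of $\mathrm{poly}(\ell)$ bits. Its *size* is the total number of bits in its tables, a table being counted each time it is read.

The polynomials in all programs below have absolutely bounded degree, and this determines $a_0$.

**Lemma 5.** *A program of size $V$ can be implemented with $O(V/\log n)$ gates.*

*Proof.* Each step writes to fresh workspace, so it suffices to treat one table. Suppose it has $W$ words of $b$ bits, padded so that $W$ is a power of two. Choose a power of two $k$ with $\frac12\log\ell<k\le\log\ell$. Tables with $W<k$ cost only $\mathrm{poly}(\ell)$.

Otherwise split the address into a low part with $k$ values and a high part. Compute all $2^k\le\ell$ Boolean functions of the low part. Traverse the binary tree of high parts depth first, keeping at each level one bit that says whether the address has the current prefix. Computing and uncomputing this bit takes $O(1)$ gates per node. At each leaf, one Toffoli gate per output bit adds the appropriate function of the low part, controlled on the leaf's bit. The total is $O(Wb/k)$. $\square$

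**Lemma 6.** *Let $a_1,\dots,a_k$ be non-negative integers, with $k$ and $\sum_i a_i$ at most $2^{O(\ell)}$. The maps*
$$
i\mapsto a_i,\qquad i\mapsto a_1+\dots+a_i,\qquad x\mapsto\min\{i:a_1+\dots+a_i\ge x\}
$$
*have programs of size $O(\sum_i\log(2+a_i))$.*

*Proof.* Concatenate self-delimiting codes of length $O(\log(2+a_i))$, and divide the entries into blocks of $\ell^2$. A directory records the partial sum and bit position at the start of each block. It has $O(k/\ell+\ell)$ bits, so a binary search in it has size $O(k+\ell^2)$.

A block occupies $O(\ell^3)$ bits. It can be fetched by two look-ups in the concatenation, stored in words of that length, and decoded with $\mathrm{poly}(\ell)$ gates. $\square$

**Definition 7.** Let $g$ be an integer-valued function on a finite ordered set. A *monotone labelling* gives each element a label from a prefix-free binary code, so that $g$ is non-decreasing on the elements with any one label. Its *length* is the sum of the label lengths over all elements.

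**Lemma 8.** *If $g:[M]\to[M]$, with $M\le2^{O(\ell)}$, has a monotone labelling of length $H$, then it has a program of size $O(M+H)$.*

*Proof.* Number the non-empty label classes in decreasing order of size, $k_1\ge k_2\ge\cdots$, and let $t(i)$ be the class of $i$. The source coding inequality gives $\sum_tk_t\log(M/k_t)\le H$. Since $t\le M/k_t$, Lemma 6 computes $t(i)$ in size $O(M+H)$.

Sort the elements by the key $(t(i)-1)M+i$. In this order the values $(t(i)-1)M+g(i)$ are also non-decreasing. In either list, the $k_t$ increments belonging to class $t$ sum to at most $2M$. By concavity and Lemma 6, either list can be read and searched in size
$$
O\Big(\sum_tk_t\log(2+2M/k_t)\Big)=O(M+H).
$$
To compute $g(i)$, locate its key in the first list and read the same position of the second. $\square$

### B. Assigning weighted items to bins

Put $L=\lceil100/\epsilon\rceil$. Call each pair $(z,r)$ an *item*, of weight $w_z=NL\mu(z)/D$, so that the total weight is $NL$. An *assignment* maps items to bins in $[N]$. The *load* of a bin is the weight it receives.

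For two assignments of the same items, define
$$
\Delta(g,f)=\sum_y\max\{0,\ \mathrm{load}_g(y)-\mathrm{load}_f(y)\}.
$$
This is half the $\ell_1$ distance between the load vectors. It obeys the triangle inequality and is subadditive over a partition of the items. For assignments of all the items, $\Delta\le50N$ implies that the effects are within $\epsilon/2$.

We often use the following assignment. Take ordered items of weight at most $\omega$, and thresholds $0=S_0\le S_1\le\dots\le S_b$, where $S_b$ is their total weight. The *sweep* gives bins $1,\dots,y$ together the longest initial segment of weight at most $S_y$. It is non-decreasing, and each cumulative load falls short of its threshold by at most $\omega$. Hence no load exceeds $S_y-S_{y-1}$ by more than $\omega$.

The first step removes the dependence on $n_q$.

**Lemma 9.** *There is a map $h:\{0,1\}^{n_q}\to[M]$, with $N\le M=O(N+NL/D)$ and a program of size $O(M)$, such that every assignment $f$ has an approximation of the form $f'(z,r)=g(h(z),r)$ with $\Delta(f',f)\le24N$.*

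*Proof.* Call $z$, and its items, *heavy* if $w_z>1$ and *light* otherwise. Put $Z=\max\{N,NL/D\}$. Then $\sum_zw_z\le Z$, and at most $Z$ outcomes are heavy.

*Construction of $h$.* Let $\phi$ be a uniformly random $\mathbb F_2$-linear map into $M_1$ buckets, where $M_1$ is a power of two in $[Z,2Z)$. Two different outcomes collide with probability $1/M_1$. Let bucket $c$ contain $k_c$ heavy outcomes, and put $W_c=\sum_{\phi(z)=c}w_z$. Then $\mathbb E\sum_ck_c^2\le2Z$, and $\mathbb E\,W_{\phi(z)}\le2$ for every light $z$. By Markov's inequality we can fix $\phi$ with
$$
\sum_ck_c^2\le6Z,\qquad \sum_{z\text{ light}}w_zW_{\phi(z)}\le6\sum_{z\text{ light}}w_z. \tag{1}
$$

Give bucket $c$ a set of $2^{b_c}$ *cells*, where $2^{b_c}$ is the least power of two that is at least $\max\{1,k_c^2\}$. The number of cells satisfies $M_1\le M\le14Z$.

The first $b_c$ bits of a random linear map separate the heavy outcomes of bucket $c$ with probability at least $1/2$. We can therefore choose linear maps $\phi_1,\phi_2,\dots$, each of which succeeds on at least half of the buckets not yet served. Only $O(\ell)$ maps are needed, and the indices $t_c$ of the first successful maps sum to at most $2M_1$.

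Let $h(z)$ be the cell of bucket $c=\phi(z)$ named by the first $b_c$ bits of $\phi_{t_c}(z)$. Lemma 6, applied to $(t_c)$ and $(2^{b_c})$, gives a program of size $O(M)$.

*Construction of $g$.* Merge the items that share a value of $(h(z),r)$. A merged item contains at most one heavy item. Its *home* is the bin to which $f$ sends that heavy item, or bin 1 if there is none. Let $\Lambda$ be the total weight of light items. If $\Lambda\le24N$, send every merged item home, and we are done.

Otherwise put $\theta=\Lambda/(2N)>12$. Call a merged item *large* if its weight exceeds $\theta$, *fine* if its weight is at most 12, and *medium* otherwise. By (1), merged items of weight above $x$ contain light weight at most $6\Lambda/x$. So the large items contain light weight at most $12N$, and the fine items weigh at least $\Lambda/2=N\theta$ in total.

Send the large items home. Define the capacity of a bin as its load under $f$, minus the weight of the heavy items just sent to it. Capacities are non-negative, and their sum is at least the weight still to be placed. Now place the medium items and then the fine items, each in a bin of greatest remaining capacity.

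While medium items are being placed, the capacities sum to at least $N\theta$, so none becomes negative. While fine items are being placed, the greatest capacity is non-negative, so none falls below $-12$. Adding the light weight inside the large items gives $\Delta\le12N+12N$. $\square$

For $D=1$ this leaves $O(NL)$ items. Recording every weight to relative precision $1/L$ would lose a factor $\log L$. The next lemma avoids that loss, because its label length per item does not grow with the number of items per bin.

**Lemma 10.** *Let $1/\delta$ and $B$ be positive integers, and let $\kappa>0$. Suppose that $f$ assigns at most $2\kappa B$ ordered items, with weights in $[1,2)$, to at most $B$ bins, each of which receives at least $\kappa$ items. Then some assignment $g$ to the same bins has $\Delta(g,f)\le2\delta B$ and a monotone labelling of length $O(\kappa B\log(2/\delta))$.*

*Proof.* Divide $[1,2)$ into $1/\delta$ bands of width $\delta$, and choose a median of the weights in each non-empty band. For an item $i$ of weight $w_i$, let $c_i$ be the median of its band. Put $\Sigma=\sum_i|w_i-c_i|$.

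*Case 1: $\Sigma\le24B$.* Label item $i$ by its band and a self-delimiting code for $\lfloor(w_i-c_i)\kappa/\delta\rfloor$. Since $\log(2+x/\delta)\le\log(2/\delta)+2x$ for $x\ge0$, the total length is
$$
O(\kappa B\log(2/\delta)+\kappa\Sigma)=O(\kappa B\log(2/\delta)).
$$
Obtain $g$ by rearranging the values of $f$ into non-decreasing order within each label class. Every bin keeps its number of items from each class. Weights in a class differ by less than $\delta/\kappa$, so $\Delta\le2\delta B$.

*Case 2: $\Sigma>24B$.* In a band with $k$ items, sort by weight and call the first $\lfloor k/2\rfloor$ items *low* and the last $\lfloor k/2\rfloor$ *high*. Pair the $t$-th low item with the $t$-th high item, now counting in the given order of the items. The *gap* of a pair is the difference of its weights. Gaps lie in $[0,\delta]$ and sum to $\Sigma$.

There are at most $\kappa B$ pairs. After those with gap below $12/\kappa$ are discarded, the gaps still sum to more than $12B$. List the surviving pairs by band and then by $t$.

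Number the bins in order as $1,\dots,b$, with $b\le B$. From the front of the list, cut $b-1$ consecutive *batches*, each with total gap in $[2,3)$. A batch has fewer than $\kappa/4$ pairs. Call all items outside the batches *fillers*.

Provisionally, send the low items of batch $y$ to bin $y$ and its high items to bin $y+1$. Let $\beta_y$ be the weight now in bins $1,\dots,y$, and let $S_y$ be their total load under $f$. Each bin has so far received at most $\kappa/2$ items, so
$$
\beta_y-\beta_{y-1}\le\kappa\le S_y-S_{y-1}.
$$
The thresholds $S_y-\beta_y$ are therefore non-decreasing, and the last is the weight of the fillers. Sweep the fillers with these thresholds. Each cumulative load now falls short of $S_y$ by at most 2, and the last is exact.

Exchanging the bins of a pair in batch $y$ raises the $y$-th cumulative load by its gap, and changes no other cumulative load. Exchange the pairs of the batch in turn, stopping before the cumulative load would exceed $S_y$. The gaps are at most $\delta$ and total at least 2, so the final shortfall lies in $[0,\delta]$. This defines $g$, with $\Delta\le\delta B$.

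Give the fillers one common label. Label every other item by its band, whether it is low or high, and whether it was exchanged. On each such class, $g$ is the batch number plus a constant, and so is non-decreasing. Each label has $O(\log(2/\delta))$ bits. $\square$

### C. Main upper bound

**Theorem 11.** *Under the standing assumptions, for every resource state, every target in its reach has cost $O(N/(\epsilon\log n))$.*

*Proof.* Regard any fair bits as part of the resource, so that $D=1$. Choose an effect within $\epsilon/2$ of the target. By Lemma 9, at the price of $24N$ in $\Delta$, we may replace it by an assignment $f$ of $M=O(NL)$ merged items. These are ordered as $1,\dots,M$ and have total weight $NL$.

Sweep the items of weight below 1, using their cumulative loads under $f$ as thresholds. They need one label and contribute at most $N$ to $\Delta$.

For $j\ge0$, let *scale $j$* consist of the items with weights in $[2^j,2^{j+1})$. Their number is $m_j\le2^{-j}NL$. Fix a non-empty scale and put $\kappa_i=2^{-i}m_j/N$. Group the bins by the number of items of this scale that $f$ gives them:

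- Group 0 consists of the bins with at least $\kappa_0$ items. Put $B_0=N$.
- For $i\ge1$, group $i$ consists of the bins whose number of items lies in $[\kappa_i,2\kappa_i)$. Let $B_i$ be the number of these bins.

Then $\sum_iB_i\le2N$, and group $i$ holds at most $2\kappa_iB_i\le2^{1-i}m_j$ items. Divide the weights by $2^j$ and apply Lemma 10 to each non-empty group, with $\delta=4^{-j}$. In the original units, scale $j$ contributes at most $2^j\cdot2\cdot4^{-j}\cdot2N=2^{2-j}N$ to $\Delta$. The total error is thus at most $24N+N+8N<50N$.

Prefix each label by $j$ and $i$ in unary, and by one bit that distinguishes it from the label of the items of weight below 1. The combined assignment has a monotone labelling of length
$$
O\Big(M+\sum_{j\ge0}\sum_{i\ge0}2^{-i}m_j(1+i+j)\Big)=O(NL).
$$
Lemmas 8 and 9 give a program of size $O(NL)$, and Lemma 5 gives the circuit. $\square$

## IV. TWO GENERIC STATES WITH THE SAME EFFECTS ATTAIN BOTH BOUNDS

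### A. The separation

We use Hoeffding's inequality for sampling without replacement [16, Section 6]: the sum of $k$ numbers drawn from a finite population in $[-1,1]$ differs from its mean by $t$ or more with probability at most $2e^{-t^2/(2k)}$.

**Lemma 12.** *Let $J$ be even, and let $s\in\{\pm1\}^J$ be uniformly random subject to $\sum_zs_z=0$. Fix $\alpha>0$ and a family of at most $e^{\alpha^2J/8}$ functions $b:[J]\to[-1,1]$. With probability at least $1-2e^{-\alpha^2J/8}$, every function in the family has $|\sum_zs_zb(z)|<\alpha J$.*

*Proof.* The sum is twice the deviation of $\sum_{z:s_z=1}b(z)$ from its mean. Take $k=J/2$ and $t=\alpha J/2$, and apply the union bound. $\square$

**Theorem 13.** *There is an absolute constant $\epsilon_0>0$ with the following property. Under the standing assumptions, suppose that $2^{n_+}\epsilon\le\epsilon_0$ and $n_q\ge n_y+\log(1/\epsilon)+2$. Then there are a generic product state $|\omega\rangle$ and a state $|\psi\rangle$, obtained from it by a permutation of the computational basis, such that:*

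*(i) their common reach has volume $1-2^{-\Omega(N)}$;*

*(ii) with $|\omega\rangle$, every target in the reach has cost $O(N\log(1/\epsilon)/\log n)$;*

*(iii) with $|\psi\rangle$, all targets outside a set of volume at most $3^{1-N}$ have cost $\Omega(N/(2^{n_+}\epsilon\log n))$.*

*Proof.* Let $\lambda$ be the power of two with $1/100<\epsilon\lambda\le1/50$, and put
$$
A=2^{14},\qquad \sigma=A/\lambda,\qquad K=\lambda N,\qquad J=K/D .
$$
By choosing $\epsilon_0$ small, we may take $\lambda/D$ larger than any given constant. In particular, $\sigma\le1/2000$.

For a sign vector $s\in\{\pm1\}^J$ with zero sum, let $\mu_s(z)=(1+\sigma s_z)/J$ on the first $\log J$ qubits, the other qubits being zero. Let $s^0$ equal $+1$ exactly when the first bit is 0. Then $\mu_{s^0}$ is a product distribution.

Perturb its factors, moving the distribution by at most $\epsilon/20$, so that the $n_q$ ratios $\Pr[1]/\Pr[0]$ are algebraically independent over $\mathbb Q$. Let $|\omega\rangle$ be a product state with these probabilities. They are proportional to different monomials in the ratios, so $|\omega\rangle$ is generic.

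The state $|\psi\rangle$ is obtained by a basis permutation that takes $\mu_{s^0}$ to $\mu_s$, for an $s$ chosen below. For either state, the perturbation moves the output distribution of any function by at most $\epsilon/20$.

In this proof we scale weights to total $K$. Before perturbation there are then $K/2$ items of weight $1+\sigma$ and $K/2$ of weight $1-\sigma$.

*Claim (i).* Let $p$ be a uniformly random target and put $t_y=Kp_y$. Call bin $y$ *small* if $t_y<4/\sigma$, that is, if $p_y<4/(AN)$. Any $k\le N-1$ coordinates of $p$ have joint density at most $N^k$. For $k=\lceil22N/A\rceil$, the probability of $k$ or more small bins is therefore at most
$$
\binom Nk(4/A)^k\le\Big(\frac{4eN}{Ak}\Big)^k\le2^{-k}.
$$

Suppose there are fewer. Round each small $t_y$ down to an even integer and add the surplus to the largest bin, which is not small. This moves weight at most $44N/A$. Write the partial sums of the modified loads as
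$$
t_1+\dots+t_y=2u_y+\rho_y,\qquad u_y\in\mathbb Z,\quad 0\le\rho_y<2 .
$$
Put $v_y=\lfloor\rho_y/(2\sigma)\rfloor$ and $k_y^\pm=u_y\pm v_y$.

At a small bin, $v_y=v_{y-1}$ and $u_y\ge u_{y-1}$. At any other bin,
$$
u_y-u_{y-1}\ge2/\sigma-1\ge1/\sigma\ge|v_y-v_{y-1}| .
$$
So both sequences $k^\pm_y$ are non-decreasing, from $0$ to $K/2$. We may thus give bins $1,\dots,y$ a total of $k_y^+$ items of weight $1+\sigma$ and $k_y^-$ items of weight $1-\sigma$.

Their cumulative load is $2u_y+2\sigma v_y$, which falls short of the required value by less than $2\sigma$. Including the rounding and the perturbation, the resulting effect has distance from $p$ at most
$$
\frac{44/A+2\sigma}{\lambda}+\frac\epsilon{20}<(0.27+0.1+0.05)\,\epsilon<\frac\epsilon2 .
$$

*Claim (ii).* Take any assignment, and rearrange it to be non-decreasing on each of the two weight classes of $\mu_{s^0}$. This preserves its effect under $\mu_{s^0}$, and so moves its effect under $|\omega\rangle$ by at most $\epsilon/10$.

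The first bit of an item gives its class, and the remaining bits give its position in the class. The bin is found by searching a list of $N$ counts with sum $K/2$. By Lemma 6 and concavity, this has a program of size $O(N\log\lambda)$. Lemma 5 gives the claim.

*Claim (iii).* Put $\alpha=1/(1000A)$ and $G=\lfloor\alpha^2J/(48\ln n)\rfloor$. For each circuit $g$ of at most $G$ gates and each $\tau:[N]\to\{\pm1\}$, define $b_{g,\tau}(z)=\mathbb E_r\,\tau(g(z,r))$. Since $J/N=\lambda/D$ is large, the number of these functions is at most $2^Nn^{3G}\le e^{\alpha^2J/8}$. Fix $s$ satisfying the conclusion of Lemma 12.

Let $q$ be the output distribution of such a circuit under $\mu_s$, and let $q^0$ be its output distribution when $z$ is uniform on its $J$ values. Then
$$
d(q,q^0)=\frac{\sigma}{2J}\max_\tau\sum_zs_zb_{g,\tau}(z)<\frac{\sigma\alpha}2=\frac1{2000\lambda}<\frac\epsilon{20}.
$$
All probabilities of $q^0$ are multiples of $1/K$. Call such a distribution a *grid point*. With resource $|\psi\rangle$, every circuit of at most $G$ gates has output within $\epsilon/10$ of a grid point.

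Using $N^{N-1}/(N-1)!\le e^{N-1}$, the number of grid points is
$$
\binom{K+N-1}{N-1}\le\frac{(K+N)^{N-1}}{(N-1)!}\le(3\lambda)^{N-1}. \tag{2}
$$
A target of cost at most $G$ lies within $1.1\epsilon$ of one of them. By Lemma 3, these targets have volume at most $(13.2\,\epsilon\lambda)^{N-1}\le3^{1-N}$. Finally, $G=\Omega(N/(D\epsilon\log n))$. $\square$

**Corollary 14.** *Under the standing assumptions, let $n_+=0$ and $n_q\ge n_y+\log(1/\epsilon)+2$. Over all pairs of expressive states,*
$$
\sup\frac{C(\psi)}{C(\omega)}=\Theta\!\left(\frac1{\epsilon\log(1/\epsilon)}\right).
$$
*The same holds over pairs that are also generic and have identical effects.*

*Proof.* Lemma 3 and Theorem 11 give the upper bound. For $\epsilon\le\epsilon_0$, Theorem 13 gives the lower bound.

For larger $\epsilon$ the claimed ratio is constant, so it suffices to compare a generic expressive state with itself. A sweep brings the uniform distribution on $n_q$ bits within $\epsilon/4$ of every target, so a small generic perturbation of it will do. $\square$

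For instance, take $\epsilon=2^{-kn_y}$ and $n_q=(k+1)n_y+2$, with $k$ a fixed positive integer. This lies in the regime $n_q=\Theta(n_y)$ of Ref. [1]. Up to polynomial factors, the two overall costs are $2^{n_y}$ and $2^{(k+1)n_y}$.

**Remark 15.** The relaxed cost of [1, Definition 30] averages exact costs over a set of effects that approximates every effect, and then minimises over such covers. That average can be lowered by adding redundant cheap effects, and we claim no separation when this is allowed. The separation does hold for $\epsilon$-covers whose members are at least $\epsilon/2$ apart.

Indeed, the $3\epsilon/2$-balls around the members cover the reach, so by Lemma 3 there are at least $\frac12(6\epsilon)^{1-N}\ge\frac12(8\lambda)^{N-1}$ members. With $|\psi\rangle$, at most $(3\lambda)^{N-1}$ of them can be prepared with at most $G$ gates, by (2), since no two are within $\epsilon/10$ of the same grid point. With $|\omega\rangle$, a maximal $\epsilon/2$-separated subset of the effects built in claim (ii) is a cover, and each of its members costs $O(N\log(1/\epsilon)/\log n)$.

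### B. Exact effects, and models with an input

Lemma 12 also gives exponential separations in two neighbouring settings of Ref. [1]. In both examples $n_y=1$ and $n_+=0$, and the width $n$ is a sufficiently large polynomial in the number of measured qubits.

**Example 16.** Without distinctness, the ratio 1.6 of [1, Example 29] can be made exponential. We use the exact overall cost of [1, Definition 7], which is the average cost over all effects, with $X$ and Toffoli gates.

Take $\mu_{s^0}$ and $\mu_s$ with $J=2^{n_q}$ and an irrational $\sigma\in(0,1)$. Effects correspond one-to-one to pairs $(k^+,k^-)\in\{0,\dots,J/2\}^2$, which count the outcomes of each sign that are sent to 1. With $\mu_{s^0}$, two comparisons prepare any effect in $O(n_q)$ gates.

At least a quarter of the pairs have $|k^+-k^-|\ge J/4$. A circuit with output bit $b$ that prepares such an effect from $\mu_s$ has $|\sum_zs_zb(z)|\ge J/4$. By Lemma 12, for almost all $s$ the overall cost is $\Omega(2^{n_q}/\log n)$.

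**Example 17.** If an $n_x$-bit input passes through the resource circuit, as in [1, Definition 2], the gap can be exponential even at constant error. Let $n_q=\Theta(n_x)$ and $J=2^{n_q+n_x}$. Compare $U=H^{\otimes n_q}\otimes I$, where $H$ is the Hadamard gate, with $\Pi U$, where $\Pi$ is a random basis permutation. They have the same effects.

Take as targets the balanced functions $F:\{0,1\}^{n_x}\to\{\pm1\}$, to be computed with error at most $1/3$ on every input. With $U$, each costs $O(2^{n_x}/\log n)$ by the construction of Lemma 5.

With $\Pi U$, let $s_z$ be the value of $F$ on the input part of $\Pi^{-1}z$. This is a uniformly random sign vector with zero sum, and a correct circuit $b$ has $\sum_zs_zb(z)\ge J/3$. By Lemma 12 and averaging over $F$, some $\Pi$ gives average cost $\Omega(2^{n_q+n_x}/\log n)$.

## V. A FEW FAIR BITS RESTORE INDEPENDENCE UP TO A CONSTANT

With $n_y+\log(1/\epsilon)+O(1)$ fair bits, a model can ignore its resource and use a sweep. The $n_y$ term turns out to be unnecessary when $\epsilon$ is not too small.

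**Theorem 18.** *Under the standing assumptions, suppose that $\epsilon\ge N^{-1/4}$ and $n_+\ge\log(1/\epsilon)$. For every resource state, every target in its reach has cost $O(N\log(1/\epsilon)/\log n)$.*

*Proof.* Return to the weights of Section III B, and choose an effect within $\epsilon/2$ of the target. At the price of $24N$ in $\Delta$, Lemma 9 leaves $M=O(N)$ cells. Cell $i$ supplies $D$ items $(i,r)$ of a common weight $w_i$, and $\sum_iw_i=NL/D=O(N)$. Let $f$ be the resulting assignment.

*Cells with $w_i<1$.* Give cell $i$ a set of $e_i=\lfloor Dw_i\rfloor+1$ consecutive slots, and put $(i,r)$ in slot $r\bmod e_i$ of that set. A slot weighs at most $(D/e_i+1)w_i\le2$, and there are $O(NL)$ slots.

Sweep the slots, with the cumulative loads of these items under $f$ as thresholds. This adds at most $2N$ to $\Delta$. By Lemma 6, both the slot and its bin are computed in size $O(N\log L)$.

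*Cells with $w_i\ge1$.* Define the *type* of a number $x\ge1$ as $\lfloor\log_{1+1/L}x\rfloor$, which is at most $2L\ln x$. Round each weight down to a power of $1+1/L$. This removes weight at most $N$ in total.

Let $x_y$ be the rounded load that these items give bin $y$ under $f$, and let the bin have the type of $1+x_y$. All types lie in a range of $T=O(L\ell)$ values. If bins $y'$ and $y$ have the same type, then
$$
x_{y'}\le x_y+(1+x_y)/L. \tag{3}
$$

The *configuration* of a bin is the vector in $\mathbb Z^{2T}$ that lists its number of items of each type, followed by the indicator of its own type. At most $LT$ bins have $x_y>N/T$, and we keep their configurations. By Carathéodory's theorem for cones, the sum of the other bins' configurations is a non-negative combination of at most $2T$ of them. Round the coefficients down.

We now have a list of at most $(L+2)T$ configurations with integer multiplicities. It uses no more items or bins of any type than exist, and the unused items have rounded weight at most $2T\cdot N/T=2N$.

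Give each copy of a configuration its own bin of the right type, and fill it with items of the prescribed types. Send unused items to bin 1. By (3), the copies exceed the loads $x_y$ by at most $\sum_y(1+x_y)/L\le2N$ in total. These cells therefore add at most $N+2N+2N$ to $\Delta$, and the whole error is at most $31N$.

*The program for these cells.* Sort the cells by type, and likewise the bins, breaking ties by index. Consider the map from a cell to its sorted position, and the map from a sorted position to its bin. Each is increasing on each type, if the cells with $w_i<1$ are counted as one extra type. The type of $x$ has a code of length $O(\log L+\log x)$, and
$$
\sum_{i:w_i\ge1}\log w_i=O(N),\qquad\sum_y\log(1+x_y)\le N\log(1+L).
$$
By Lemma 8, both maps have programs of size $O(N\log L)$.

Deal out the items of each type, and the bins of each type, to the copies in list order. An item's number within its type is determined by its cell's position and $r$. A binary search in a table of $O(LT^2)$ offsets identifies its configuration. A division identifies the copy, and hence the sorted position of its bin.

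This last stage has size $L^3\,\mathrm{poly}(\ell)=O(N)$, since $L=O(N^{1/4})$. Lemma 5 completes the proof. $\square$

**Corollary 19.** *Under the standing assumptions, let $\epsilon\ge N^{-1/4}$ and $n_q\ge n_y+\log(1/\epsilon)+2$. If $n_+\ge\log(1/\epsilon)$, every expressive state has overall cost $\Theta(N\log(1/\epsilon)/\log n)$. If instead*
$$
n_+\le\log(1/\epsilon)-\log\log(1/\epsilon)-t,\qquad t\ge\log(1/\epsilon_0),
$$
*then some two generic expressive states with identical effects have cost ratio $\Omega(2^t)$.*

*Proof.* The first statement combines Lemma 3 and Theorem 18. The second follows from Theorem 13. $\square$

## VI. DISCUSSION

For expressive states and the overall cost of Definition 2, Corollary 14 gives the strongest approximate form of the independence theorem, up to constants. At fixed accuracy, independence holds within a constant factor and needs no genericity. As the error tends to zero the ratio becomes unbounded, and genericity does not prevent this.

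The separation is not a quantum advantage. The cheaper state is a product state, and enough fair bits alone attain the lower bound of Lemma 3. The sceptical conclusion of Ref. [1] therefore survives in a one-sided form: no expressive state improves on fair bits by more than a constant factor on average. A resource can, however, be much worse than another with exactly the same effects.

The example has limitations. Its permutation is chosen at random, we give no efficient preparation of $|\psi\rangle$, and the unoptimised constant $\epsilon_0$ is very small. Its reach is shown to contain almost every target, and we do not know the largest ratio among states that reach every target. It also remains open whether the ratio $1/(2^{n_+}\epsilon\log(1/\epsilon))$ of Theorem 13 is the largest possible for intermediate $n_+$.
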